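# Normalized tree tensor networks with unbounded ranks: metric entropy and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the class of all tree tensor networks whose tensors are contractions for the maximum norm, with no constraint on the ranks. Michel and Nouy introduced this normalization as a step towards risk bounds expressed by the number of parameters. We show that it controls the complexity by itself. For a tree of arity $a$, independent variables and $N$ bounded features per variable, the worst-case $L^2$ entropy is of order $\varepsilon^{-2}\log N+\varepsilon^{-2a}$. The corresponding minimax regression rate is $\sqrt{\log N/n}+n^{-1/(a+1)}$, whose exponents do not depend on the number $d$ of variables. For fixed arity, the constants are polynomial in $d$ exactly when the depth of the tree is $O(\log d)$. We identify the exponential growth rate of the coefficient of $\log N$ with a Grothendieck-type constant $\kappa$: for tensor trains this coefficient is $\kappa^{2d}\varepsilon^{-2}$, up to universal factors. The upper bounds extend to dependent variables, including hidden Markov models, and model selection attains them up to logarithms. They cannot be obtained by uniform convergence, since the class interpolates arbitrary labels on exponentially large samples.

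## 1 Introduction

The complexity of a class of networks can be limited by bounding either the number of parameters or their size. For neural networks, the second approach leads to guarantees that do not depend on the width [2, 8]. For tree tensor networks, where the widths are the tensor ranks, the available theory follows the first approach.

In particular, Michel and Nouy [12] consider the set $M_r^T(V)_1$ of networks with dimension tree $T$, ranks $r$ and feature space $V$ in which each tensor has norm at most one, as a multilinear map between $\ell^\infty$ spaces. They bound its metric entropy by $C(T,r,V)\log(3|T|/\varepsilon)$, where $C(T,r,V)$ is the number of parameters. The normalization serves to make the parametrization Lipschitz.

We ask what the normalization achieves on its own. How large is the class
$$
\mathcal B_T=\bigcup_r M_r^T(V)_1,
$$
and can it be learned? With $d$ variables and $N$ features per variable, it spans a space of dimension up to $N^d$, so counting parameters gives no useful answer.

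Our main result is the bound
$$
H(\varepsilon,\mathcal B_T,\|\cdot\|_{2,\mu})\le J\log N+3J^a,\qquad J=26\,\varepsilon^{-2}\Big(\sum_{\nu=1}^d\kappa^{\ell(\nu)}\Big)^2,
$$
for every product probability measure $\mu$ and all features bounded by one. Here $a$ is the arity of $T$, and $\ell(\nu)$ counts the subtrees that branch off the path from the root to the leaf $\nu$. For a binary tree, $\ell(\nu)$ is the depth of $\nu$. The universal constant $\kappa$ lies between $\sqrt2$ and Grothendieck's constant.

We prove that both powers of $\varepsilon$ are optimal and that $\kappa$ cannot be replaced by a smaller number. Thus the arity determines the rate and the depth governs the constant. On a balanced binary tree, a normalized network of arbitrary ranks can be learned with squared error
$$
\mathrm{poly}(d)\big(\sqrt{\log N/n}+n^{-1/3}\big).
$$
On a linear tree, exponentially many observations may be needed.

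Several earlier results are related to ours. The pseudo-dimension bounds of Khavari and Rabusseau [11] grow with the number of parameters, like the bounds of [12]. Schneider and Uschmajew [16] derive approximation rates from an assumed decay of singular values. Zhu et al. [18] obtain width-independent Rademacher bounds for polynomial networks built from entrywise products. Their $\ell^\infty$ constraints bound the $\ell^1$ norm of the coefficient tensor. The class $\mathcal B_T$ is much larger, and its Rademacher complexity can stay of order one for exponentially large samples.

The closest results concern bounded polynomials on the Boolean cube. When the features are independent signs, the elements of $\mathcal B_T$ are such polynomials, of degree $d$. Eskenazis and Ivanisvili [6] use the Bohnenblust–Hille inequality to learn them from a number of observations logarithmic in $N$, at the rate $n^{-1/(d+1)}$. Eskenazis, Ivanisvili and Streck [7] bound their entropy by $2^{Cd}\varepsilon^{-4}\log(dN)+K(d,\varepsilon)$ and show that a factor $2^d$ is necessary for that class. Better Bohnenblust–Hille constants, such as those of [17], change neither the exponent $1/(d+1)$ nor this obstruction. Our bounds replace the degree by the arity in the exponent and by the depth in the constant, and they hold for arbitrary bounded features.

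The upper bound combines Grothendieck's inequality with Maurey's sampling argument [14]. We apply the latter node by node, in the spirit of [2, 3], and control the errors by projections, as in the hierarchical singular value decomposition [9]. The lower bounds build on the decision trees of [7] and on Kahane–Salem–Zygmund random forms.

Section 2 introduces the class and the constant $\kappa$. Section 3 contains the entropy estimates, and Section 4 their consequences for least-squares regression. The longer proofs are in the appendices. Throughout, $c,C$ denote positive universal constants, and $c_a,C_a$ positive constants depending only on $a$.

## 2 Normalized tree tensor networks

### 2.1 Features, trees and normalized parameters

Let $D=\{1,\dots,d\}$ and $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$. Each variable has a measurable feature map $\phi^\nu:\mathcal X_\nu\to[-1,1]^N$. We assume $d,N\ge2$. The features need not be orthogonal or linearly independent.

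Let $T$ be a dimension partition tree. Its root is $D$, its leaves are the singletons, and each interior node $\gamma$ is partitioned by its set of children $S(\gamma)$. We order children by their smallest element. We assume $2\le|S(\gamma)|\le a$, and call $T$ *$a$-ary* if $|S(\gamma)|=a$ for every interior node.

For $\alpha\in T$, let $\Sigma(\alpha)$ consist of the siblings of $\alpha$ and the siblings of its ancestors. These nodes partition $D\setminus\alpha$. Put
$$
\ell(\alpha)=|\Sigma(\alpha)|,\qquad \ell=\max_\nu\ell(\nu).
$$
Then $\ell$ lies between the depth of $T$ and $a-1$ times the depth.

For a real multilinear form $A$, write
$$
\|A\|=\sup\{|A(z^1,\dots,z^q)|:\ \|z^j\|_\infty\le1\text{ for all }j\}.
$$
For a matrix this gives $\|A\|=\sup_{\|z\|_\infty\le1}\|Az\|_1$.

A network computes vectors $g^\alpha(x_\alpha)\in\mathbb R^{r_\alpha}$ by
$$
g^\nu=v^\nu(\phi^\nu),\qquad g^\gamma=v^\gamma\big((g^\beta)_{\beta\in S(\gamma)}\big),
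$$
where the maps $v^\alpha$ are multilinear. Its output is the scalar function $f=g^D$. The network is *normalized* if every component $v_k^\alpha$ has norm at most one. This is the normalization of [12, Section 3.4] with $p=\infty$.

Let $\mathcal B_\alpha$ be the set of components of $g^\alpha$ over all normalized networks of all ranks, and let $\mathcal B_T=\mathcal B_D$. All these functions are bounded by one. Other radii are obtained by scaling.

**Lemma 2.1.** *For a leaf $\nu$, the set $\mathcal B_\nu$ is the convex hull of the functions $\pm\phi_i^\nu$. For an interior node $\gamma$, the set $\mathcal B_\gamma$ consists of the functions $A((g^\beta)_{\beta\in S(\gamma)})$, where $\|A\|\le1$ and each $g^\beta$ is any finite vector with entries in $\mathcal B_\beta$. Each $\mathcal B_\alpha$ is convex and symmetric, and contains all products $\prod_{\nu\in\alpha}\phi^\nu_{i_\nu}$.*

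*Proof.* The norm of a linear form is the $\ell^1$ norm of its coefficients, which gives the first claim. Normalized subnetworks can be placed side by side using block-diagonal tensors. This leaves the norm of each component unchanged and gives the second claim. Symmetry is clear, and convexity follows by taking a convex combination of two blocks. Products are obtained from the form $z^1\cdots z^q$. ∎

**Remark 2.2.** The class depends on the features, and not only on their span. Take the indicators of $b$ equally likely values, as for the digits in [12, Section 6.1]. Evaluating a normalized network at independent random sign vectors in place of the features gives $\sum_xf(x)^2\le1$, so $\|f\|_2\le b^{-d/2}$. With these features and norms, the radius must therefore grow with the resolution in order to approximate a fixed nonzero function.

### 2.2 Distribution of the variables

Let $\mu$ be a probability measure on $\mathcal X$, and let $\mu_\alpha$ be the marginal law of $x_\alpha$.

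**Assumption 2.3.** There is $\rho\ge1$ such that $\mu_\gamma\le\rho\bigotimes_{\beta\in S(\gamma)}\mu_\beta$ for every interior node $\gamma$.

Product measures satisfy this with $\rho=1$. The assumption is local: the density of $\mu$ with respect to $\mu_1\otimes\dots\otimes\mu_d$ may be exponentially large in $d$.

**Example 2.4 (Hidden Markov models).** Let $X_1,\dots,X_d$ be the observations of a hidden Markov model in which each hidden state has probability at least $p_0$ at each time. Let $T$ be a binary tree whose nodes are intervals. For siblings $\alpha<\beta$, the vectors $X_\alpha$ and $X_\beta$ are independent given the hidden state $s$ at the first time of $\beta$. Hence
$$
\mu_{\alpha\cup\beta}(E\times F)=\sum_s\mathbb P(s)\,\mathbb P(X_\alpha\in E\mid s)\,\mathbb P(X_\beta\in F\mid s)\le p_0^{-1}\mu_\alpha(E)\mu_\beta(F),
$$
and the assumption holds with $\rho=1/p_0$.

### 2.3 A Grothendieck-type constant

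Define
$$
\kappa=\sup\sum_i\|(AZ)_i\|_{L^2},\tag{1}
$$
where $A$ ranges over matrices of all sizes with $\|A\|\le1$, and $Z$ over random vectors with $\|Z\|_\infty\le1$.

Grothendieck's inequality states that $\sum_{i,j}A_{ij}\langle u_i,w_j\rangle\le K_G\|A\|$ for vectors in the unit ball of a real Hilbert space, with $K_G<1.783$ (see [15]). Taking $w_j=Z_j$ and optimizing over $u_i$ gives $\kappa\le K_G$. Two independent uniform signs and the matrix
$$
A_0=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}
$$
give $\kappa\ge\sqrt2$.

The next lemma is a variant of the mixed Littlewood inequality and of the multilinear Grothendieck theorem [4]. We prove it because the constant matters here.

**Lemma 2.5.** *Let $A$ be a $(q+1)$-linear form with $\|A\|\le1$, and let $Z^1,\dots,Z^q$ be independent random vectors with entries in $[-1,1]$. Then*
$$
\sum_i\|A(e_i,Z^1,\dots,Z^q)\|_{L^2}\le\kappa^q.
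$$

*Proof.* We use Pietsch's domination theorem [5, Theorem 2.12]. It says that if an operator $u$ satisfies $\sum_i\|uy_i\|\le K\sup_{\|y^*\|\le1}\sum_i|y^*(y_i)|$ for all finite families, then $\|uy\|\le K\int|y^*(y)|\,d\lambda(y^*)$ for some probability measure $\lambda$ on the dual unit ball.

By (1), this applies with $K=\kappa$ to the map $y\mapsto\langle y,Z^j\rangle$ from $\ell^1$ to $L^2$. So there are independent random vectors $Y^j$ with entries in $[-1,1]$ such that
$$
\|\langle y,Z^j\rangle\|_{L^2}\le\kappa\,\mathbb E|\langle y,Y^j\rangle|\quad\text{for all }y.
$$
Let $B$ be a $q$-linear form. Applying this bound conditionally on $Z^1,\dots,Z^{q-1}$, and then Minkowski's inequality, gives
$$
\|B(Z^1,\dots,Z^q)\|_{L^2}\le\kappa\,\mathbb E_{Y^q}\|B(Z^1,\dots,Z^{q-1},Y^q)\|_{L^2(Z^1,\dots,Z^{q-1})}.
$$
By induction, the left side is at most $\kappa^q\,\mathbb E|B(Y^1,\dots,Y^q)|$. Take $B=A(e_i,\cdot)$ and sum over $i$, using $\sum_i|A(e_i,Y^1,\dots,Y^q)|\le1$. ∎

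The important point is that a whole subtree counts as a single argument in this inequality, however many variables it contains.

**Lemma 2.6.** *Let $f$ be the output of a normalized network, and let $\alpha\in T$. Then*
$$
f=\sum_kg_k^\alpha(x_\alpha)\,h_k(x_{D\setminus\alpha}),\qquad \sum_k\|h_k\|_{L^2(\otimes_{\beta\in\Sigma(\alpha)}\mu_\beta)}\le\kappa^{\ell(\alpha)}.
$$
*For a leaf $\nu$, the same holds with $\phi^\nu$ in place of $g^\nu$.*

*Proof.* Composing the tensors on the path from $\alpha$ to the root gives $f=A(g^\alpha,(g^\beta)_{\beta\in\Sigma(\alpha)})$ with $\|A\|\le1$. For a leaf we may also absorb $v^\nu$ into $A$. Now apply Lemma 2.5. ∎

## 3 Metric entropy without rank constraints

Let $H(\varepsilon)$ be the logarithm of the least number of closed balls of radius $\varepsilon$ in $L^2(\mu)$ that cover $\mathcal B_T$. Put
$$
W=\sum_{\nu=1}^d(\kappa\sqrt\rho)^{\ell(\nu)}.
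$$

### 3.1 Compression and upper bound

We cover $\mathcal B_T$ by small networks of a particular form. A *factored network of size at most $J$* has $r_\alpha\ge1$ functions $\xi_k^\alpha$ at each node, including the root, with $\sum_{\alpha\in T}r_\alpha\le J$. At a leaf, each $\xi_k^\nu$ is one of the features. At an interior node $\gamma$ with children $\beta_1,\dots,\beta_q$,
$$
\xi_k^\gamma=u_kw_k,\qquad u_k\in\operatorname{span}\{\xi_i^{\beta_1}\},\qquad w_k\in\operatorname{span}\{\xi_{i_2}^{\beta_2}\cdots\xi_{i_q}^{\beta_q}\}.\tag{2}
$$
The output is $\sum_k\xi_k^D$. It has $\alpha$-rank at most $r_\alpha$ and is described by at most $2J^a$ real coefficients, together with the choice of features. A factored network need not be normalized.

**Theorem 3.1.** *Suppose Assumption 2.3 holds. Let $0<\varepsilon\le1$ and $J=26W^2\varepsilon^{-2}$. There is a finite set $\mathcal F$ of factored networks of size at most $J$ such that every $f\in\mathcal B_T$ is within $\varepsilon$ of $\mathcal F$ in $L^2(\mu)$, and*
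$$
H(\varepsilon)\le\log|\mathcal F|\le J\log N+3J^a.
$$

*Proof.* See Appendix A. ∎

For the complete binary tree, $W=d^{1+\log_2(\kappa\sqrt\rho)}$. With independent variables this gives
$$
H(\varepsilon)\le C\big(d^4\varepsilon^{-2}\log N+d^8\varepsilon^{-4}\big).
$$
The bound remains polynomial in $d$ in Example 2.4, for fixed $p_0$.

### 3.2 Lower bounds

In the *sign design*, $\mathcal X_\nu=\{-1,1\}^N$, the features are the coordinates, and $\mu$ is uniform. This design shows that both terms of Theorem 3.1 are needed.

**Theorem 3.2.** *Consider the sign design and an $a$-ary tree. If $\varepsilon\le c_a$ and $N\ge\varepsilon^{-4}$, then*
$$
H(\varepsilon)\ge c_a\,2^\ell\big(\varepsilon^{-2}\log N+\varepsilon^{-2a}\big).
$$

*Proof.* See Appendix B.2. ∎

The constant $\kappa$ appears in the lower bound when the features of a single variable are allowed to be correlated. Let $H^\star(\varepsilon)$ be the supremum of $H(\varepsilon)$ over all product measures and all features, with $T$ and $N$ fixed.

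**Theorem 3.3.** *For every tree $T$, every $\varepsilon\le\varepsilon_0(T)$ and every $N\ge N_0(T,\varepsilon)$,*
$$
c\,\kappa^{2\ell}\le\frac{\varepsilon^2H^\star(\varepsilon)}{\log N}\le27\Big(\sum_\nu\kappa^{\ell(\nu)}\Big)^2\le27d^2\kappa^{2\ell}.
$$
*For the linear binary tree, in the same range,*
$$
c\,\kappa^{2d}\varepsilon^{-2}\log N\le H^\star(\varepsilon)\le C\,\kappa^{2d}\varepsilon^{-2}\log N.
$$

*Proof.* See Appendix B.3. ∎

**Remark 3.4.** We do not determine the numerical value of $\kappa$, the exact power of $d$ for balanced trees, or the exact growth in $\ell$ of the coefficient of $\varepsilon^{-2a}$.

## 4 Least-squares inference and minimax rates

We observe $n\ge4$ independent copies of $(X,Y)$, where $X\sim\mu$, $|Y|\le1$, and $f^\star=\mathbb E(Y\mid X=\cdot)$ belongs to $\mathcal B_T$. Define
$$
\mathcal R_n^\star=\inf_{\hat f}\sup\mathbb E\|\hat f-f^\star\|_{2,\mu}^2,
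$$
where the supremum runs over all such laws with the given marginal $\mu$. Put
$$
\psi(n)=\min\Big\{1,\ W\sqrt{\frac{\log N}{n}}+\Big(\frac{W^{2a}}n\Big)^{1/(a+1)}\Big\}.
$$

### 4.1 Minimax rates

**Theorem 4.1.**

1. *Under Assumption 2.3, $\mathcal R_n^\star\le C_a\psi(n)$.*
2. *For the sign design, an $a$-ary tree and $N\ge n$,*
$$
\mathcal R_n^\star\ge c_a\min\Big\{1,\ \sqrt{\frac{2^\ell\log N}{n}}+\Big(\frac{2^\ell}n\Big)^{1/(a+1)}\Big\}.
$$
3. *Let $T$ be the linear binary tree, $\varepsilon\le\varepsilon_0(d)$ and $N\ge N_0(d,\varepsilon)$. The least $n$ such that $\mathcal R_n^\star\le\varepsilon^2$ for all product measures and all features is of order $\kappa^{2d}\varepsilon^{-4}\log N$, up to universal factors.*

*Proof.* See Appendix C.1. ∎

For a fixed tree, the first two bounds match without logarithmic loss. For a sequence of $a$-ary trees and independent variables, the worst-case sample complexity is polynomial in $d$, $\log N$ and $1/\varepsilon$ if and only if the depth is $O(\log d)$.

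### 4.2 Model selection

The estimator behind Theorem 4.1 uses $\mu$ and $T$. Model selection removes the need to know either.

Let $\mathcal M_J$ consist of the zero function and all factored networks of size at most $J$, on all trees of arity at most $a$. Split the sample into two halves. For $J=1,\dots,26n$, minimize the empirical squared loss over $\mathcal M_J$ on the first half, up to $1/n$, and truncate the result to $[-1,1]$. Let $\hat f$ be the candidate with the smallest loss on the second half.

**Theorem 4.2.** *For every tree $T$ of arity at most $a$ such that Assumption 2.3 holds and $f^\star\in\mathcal B_T$,*
$$
\mathbb E\|\hat f-f^\star\|_{2,\mu}^2\le C_a\,\psi\Big(\frac n{\log n\,\log(2d)}\Big).
$$

*Proof.* See Appendix C.2. ∎

This is a statistical guarantee. We make no claim about the cost of computing $\hat f$.

### 4.3 Failure of uniform convergence

Since $\mathcal B_T$ is convex and has small entropy, one might hope to minimize the empirical risk directly over it. The next result shows that this can fail.

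**Proposition 4.3.** *Consider the sign design and the complete binary tree, and put $K=N^{d/2}$. If $8n^2\le K$, the following hold with probability at least $1-8n^2/K$.*

1. *For every $y\in[-\frac12,\frac12]^n$, some $u\in\mathcal B_T$ satisfies $u(X_i)=y_i$ for all $i$ and $\|u\|_{2,\mu}\le\sqrt n/K$.*
2. *Some $f\in\mathcal B_T$ vanishes at every $X_i$ and has $\|f\|_{2,\mu}\ge1/4$.*

*Proof.* For the two children of the root, let $g^1$ and $g^2$ list the $K$ products of features. Let $G_j$ be the $n\times K$ matrix of values of $g^j$ on the sample. The entries of $g^j$ are orthonormal and take values $\pm1$, so
$$
\mathbb E\|K^{-1}G_jG_j^\top-I\|_F^2=n(n-1)/K.
$$
By Markov's inequality, with the stated probability both matrices satisfy $G_jG_j^\top\succeq\frac K2I$. Their pseudoinverses are then right inverses with spectral norm at most $\sqrt{2/K}$.

Put $A=G_1^+\operatorname{diag}(y)(G_2^+)^\top$. This matrix has rank at most $n$ and spectral norm at most $1/K$. Hence $\|A\|\le1$ and $\|A\|_F\le\sqrt n/K$. Since $G_1AG_2^\top=\operatorname{diag}(y)$, the function $u=A(g^1,g^2)$ proves the first claim.

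For the second, take a product $\chi$ of features of all $d$ variables, and let $u$ interpolate $-\chi/2$. Then $f=\chi/3+2u/3$ belongs to $\mathcal B_T$, vanishes on the sample, and has norm at least $\frac13-\frac23\cdot\frac18=\frac14$. ∎

Thus the Rademacher complexity of $\mathcal B_T$ is at least $1/4$ for $n\le N^{d/4}/4$. Even when $Y=0$, some empirical risk minimizer has constant error, although $\mathrm{poly}(d)\log N$ observations suffice to learn the whole class to any fixed accuracy. This recalls the phenomenon studied in [13] for neural networks.

Taking $\mu$ to be the empirical measure of such a sample gives an entropy of order $N^{d/4}$ at a fixed scale. So Theorem 3.1 does require a restriction on the dependence between variables.

## A Proof of Theorem 3.1

We use two standard facts.

*Maurey's lemma* [14]. Let $\mathcal A$ be a subset of the unit ball of a Hilbert space, and let $F\in s\operatorname{conv}\mathcal A$. For each $m\ge1$ there are $\zeta_1,\dots,\zeta_m\in\mathcal A$ with
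$$
\Big\|F-\frac sm\sum_j\zeta_j\Big\|^2\le\frac{s^2}m.\tag{3}
$$

*Nets.* A Euclidean space $E\ne\{0\}$ contains a set $\mathcal N(E)$ of at most $3^{\dim E}$ unit vectors whose convex hull contains the ball of radius $1/2$. Indeed, a maximal $1$-separated subset of the sphere has at most this cardinality, and every unit vector has inner product at least $1/2$ with one of its elements. We put $\mathcal N(\{0\})=\{0\}$, and fix one such set for every space that occurs below.

**Choice of sizes.** Let $\theta=\kappa\sqrt\rho$. Put $s_\nu=\theta^{\ell(\nu)}$ for a leaf. For an interior node $\gamma$, put $s_\gamma=4\theta^{\ell(\beta)}$, where $\beta$ is any child of $\gamma$. The map sending $\gamma$ to the first leaf below its second child is injective, and $\ell(\cdot)$ increases down the tree. Hence $\sum_\alpha s_\alpha\le5W$.

Set $r_\alpha=\lceil5Ws_\alpha\varepsilon^{-2}\rceil$. Since $|T|\le2d\le W^2$,
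$$
\sum_\alpha r_\alpha\le J,\qquad \sum_\alpha\frac{s_\alpha^2}{r_\alpha}\le\varepsilon^2.\tag{4}
$$

**Construction of $\mathcal F$.** We make choices from the leaves to the root. At a leaf $\nu$, choose $r_\nu$ features, with repetitions allowed.

Suppose the functions $\xi_k^\beta$ have been chosen at the children $\beta_1,\dots,\beta_q$ of $\gamma$. Let $U_\beta$ be their span in $L^2(\mu_\beta)$, and define
$$
\mathcal D_\gamma=\{u\otimes w:\ u\in\mathcal N(U_{\beta_1}),\ w\in\mathcal N(U_{\beta_2}\otimes\dots\otimes U_{\beta_q})\}.
$$
Tensor products carry the $L^2$ norms of the product measures. We represent each element of $\mathcal D_\gamma$ by a fixed function of the form (2). Choose $\xi_1^\gamma,\dots,\xi_{r_\gamma}^\gamma\in\mathcal D_\gamma$. At the root, output
$$
\frac{4\kappa^{|S(D)|-1}}{r_D}\sum_k\xi_k^D.\tag{5}
$$
The scalar can be absorbed into the factors $u_k$, so this is a factored network.

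Let $\mathcal F$ be the set of outputs over all choices. Since $|\mathcal D_\gamma|\le3^{J+J^{a-1}}\le9^{J^{a-1}}$,
$$
\log|\mathcal F|\le\sum_\nu r_\nu\log N+\sum_\gamma r_\gamma J^{a-1}\log9\le J\log N+3J^a.
$$

**Approximation.** Fix a normalized network with output $f$. We show that suitable choices approximate it. For each node define the probability measure
$$
\pi_\alpha=\mu_\alpha\otimes\bigotimes_{\beta\in\Sigma(\alpha)}\mu_\beta.
$$
Then $\pi_D=\mu$. All children $\beta$ of a node $\gamma$ have the same measure $\pi_\beta$, and Assumption 2.3 gives $\pi_\gamma\le\rho\,\pi_\beta$.

For $\alpha\ne D$, let
$$
\Delta_\alpha=\inf_{(h_k)}\Big\|f-\sum_k\xi_k^\alpha(x_\alpha)h_k(x_{D\setminus\alpha})\Big\|_{L^2(\pi_\alpha)}^2.
$$
Let $\Delta_D$ be the squared $L^2(\mu)$ distance from $f$ to the output (5).

At a leaf, Lemma 2.6 shows that $f\in\kappa^{\ell(\nu)}\operatorname{conv}\{\phi_i^\nu\otimes h:\|h\|\le1\}$ in $L^2(\pi_\nu)$. By (3), the features can be chosen so that
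$$
\Delta_\nu\le\kappa^{2\ell(\nu)}/r_\nu.\tag{6}
$$

Now let $\gamma$ have children $\beta_1,\dots,\beta_q$, and work in $L^2(\pi_{\beta_1})$. Let $P_j$ be the orthogonal projection onto $U_{\beta_j}$, acting on the variables $x_{\beta_j}$. These projections commute, so their product $P$ is an orthogonal projection and
$$
\|f-Pf\|^2\le\sum_j\|f-P_jf\|^2=\sum_j\Delta_{\beta_j}.\tag{7}
$$

Write $g_k^\gamma=\sum_ig_i^{\beta_1}\otimes w_{ki}$, where $w_{ki}=v_k^\gamma(e_i,g^{\beta_2},\dots,g^{\beta_q})$. We have $\|g_i^{\beta_1}\|\le1$, and Lemma 2.5 gives $\sum_i\|w_{ki}\|\le\kappa^{q-1}$. Projecting the two factors does not increase their norms. Moreover, $\operatorname{conv}\mathcal D_\gamma$ contains $\frac14u\otimes w$ for all $u$ and $w$ in the unit balls of $U_{\beta_1}$ and $U_{\beta_2}\otimes\dots\otimes U_{\beta_q}$. Therefore
$$
Pg_k^\gamma\in4\kappa^{q-1}\operatorname{conv}\mathcal D_\gamma\quad\text{for every }k.\tag{8}
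$$

Apply Lemma 2.6 at $\gamma$. Since $\ell(\beta_1)=\ell(\gamma)+q-1$, we obtain
$$
Pf=\sum_kPg_k^\gamma\otimes h_k\in4\kappa^{\ell(\beta_1)}\operatorname{conv}\{\xi\otimes h:\ \xi\in\mathcal D_\gamma,\ \|h\|\le1\}.
$$
By (3), there is a function $F=\sum_{k\le r_\gamma}\xi_k^\gamma\otimes h_k'$, with $\xi_k^\gamma\in\mathcal D_\gamma$, such that
$$
\|Pf-F\|^2\le16\kappa^{2\ell(\beta_1)}/r_\gamma.
$$
At the root we apply (3) directly to (8), so that $F$ has the form (5).

The function $F$ lies in the range of $P$. Pythagoras' theorem, (7) and $\pi_\gamma\le\rho\,\pi_{\beta_1}$ now give
$$
\Delta_\gamma\le\rho\Big(\sum_j\Delta_{\beta_j}+\frac{16\kappa^{2\ell(\beta_1)}}{r_\gamma}\Big).
$$
Iterate this inequality down to (6). Since the depth of any node $\alpha$ is at most $\ell(\alpha)$, we get $\Delta_D\le\sum_\alpha s_\alpha^2/r_\alpha$. By (4), this is at most $\varepsilon^2$. ∎

## B Proofs of Section 3.2

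### B.1 Branching and packings

In this appendix $\mu$ is a product measure. Call a finite set $\mathcal P\subset\mathcal B_T\setminus\{0\}$ with at least two elements a *$\delta$-packing* if

- $\|f\|_2^2\le\delta$ for all $f\in\mathcal P$, and
- distinct elements of $\mathcal P\cup\{0\}$ have squared distance at least $\delta/8$.

If $\delta>32\varepsilon^2$, then $H(\varepsilon)\ge\log|\mathcal P|$. Scaling turns a $\delta$-packing into a $\delta'$-packing for any $0<\delta'\le\delta$.

**Lemma B.1.** *Let $\alpha\in T$, and let $A$ be a matrix with $\|A\|\le1$. For $\beta\in\Sigma(\alpha)$, let $Z^\beta$ be a vector with entries in $\mathcal B_\beta$. For a tuple $k=(k_\beta)$ of row indices, put*
$$
h_k=\prod_{\beta\in\Sigma(\alpha)}(AZ^\beta)_{k_\beta}.
$$
*Then $\sum_kg_kh_k\in\mathcal B_T$ for every choice of functions $g_k\in\mathcal B_\alpha$.*

*Proof.* Since $\|Az\|_1\le\|z\|_\infty$, the form
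$$
(y,z^1,\dots,z^{q-1})\mapsto\sum_{k_1,\dots,k_{q-1}}y_{k_1,\dots,k_{q-1}}\prod_j(Az^j)_{k_j}
$$
has norm at most one. Apply Lemma 2.1 with this form at each ancestor of $\alpha$ in turn, summing at each step over the indices of the siblings that join there. ∎

**Lemma B.2.** *In Lemma B.1, let $\alpha=\nu$ be a leaf, and discard the $h_k$ with $\|h_k\|_2=0$. Suppose that integers $m_k\ge1$ and a number $t>0$ satisfy $t/2\le\|h_k\|_2/m_k\le t$. Put $M=\sum_km_k$, and let $q\ge2$ be an integer. If $qM$ features of $x_\nu$ are independent uniform signs, there is an $Mt^2$-packing with*
$$
\log|\mathcal P|\ge\tfrac18M\log q.
$$
*If the $h_k$ are orthogonal, $q\max_km_k$ such features suffice.*

*Proof.* Assign a distinct sign feature $\sigma_{k,b,i}$ to each $k$, $b\le m_k$ and $i\le q$. If the $h_k$ are orthogonal, reuse the same features for different $k$. In either case, the functions $\sigma_{k,b,i}h_k$ are pairwise orthogonal.

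For a word $j\in\{1,\dots,q\}^M$, indexed by the pairs $(k,b)$, Lemma B.1 gives
$$
f_j=\sum_k\Big(\frac1{m_k}\sum_{b=1}^{m_k}\sigma_{k,b,j(k,b)}\Big)h_k\in\mathcal B_T.
$$
We have $Mt^2/4\le\|f_j\|_2^2\le Mt^2$. If two words $j,j'$ differ in at least $M/4$ places, then $\|f_j-f_{j'}\|_2^2\ge Mt^2/8$.

By Chernoff's bound, a Hamming ball of radius $M/4$ contains a fraction at most $\exp(-M\,\mathrm{kl}(3/4,1/q))$ of all words, where $\mathrm{kl}$ is the binary relative entropy. This entropy is at least $\frac18\log q$. For $q=2$ this is a direct check, and for $q\ge3$ it follows from $\mathrm{kl}(3/4,1/q)\ge\frac34\log q-0.57$. A greedy choice of words gives the packing. ∎

### B.2 Proof of Theorem 3.2

**Lemma B.3.** *For the sign design, an $a$-ary tree and an integer $1\le m\le\sqrt N$, there is a $(4am)^{-1}$-packing with*
$$
\log|\mathcal P|\ge c_a2^\ell(m\log N+m^a).
$$

*Proof.* It suffices to construct one packing for each term. Put $\chi_i^\beta=\prod_{\nu\in\beta}x_{\nu,i}\in\mathcal B_\beta$. Apply Lemma B.1 with $A=A_0$ and $Z^\beta=(\chi_1^\beta,\chi_2^\beta)$. The resulting $2^{\ell(\alpha)}$ functions $h_k$ have disjoint supports and satisfy $\|h_k\|_2^2=2^{-\ell(\alpha)}$.

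For the first term, take a leaf $\nu$ with $\ell(\nu)=\ell$. Use Lemma B.2 with $m_k=m$, $t=2^{-\ell/2}/m$ and $q=\lfloor N/m\rfloor\ge\max(2,N^{1/3})$. This gives a $(1/m)$-packing with $\log|\mathcal P|\ge2^\ell m\log N/24$, which we rescale.

For the second term, take for $\alpha$ the parent of $\nu$, with children $\beta_1,\dots,\beta_a$. There are now $M=2^{\ell-a+1}$ functions $h_k$. Call a tensor $\sigma\in\{-1,1\}^{m\times\dots\times m}$ of order $a$ *good* if its norm as a multilinear form is at most $\tau=2\sqrt a\,m^{(a+1)/2}$. This norm is the maximum of the form over $2^{am}$ tuples of sign vectors. By Hoeffding's inequality, the fraction of tensors that are not good is at most $2^{am}e^{-2am}\le e^{-2}$.

For good tensors $\sigma^1,\dots,\sigma^M$, Lemmas 2.1 and B.1 give
$$
f=\frac1\tau\sum_kh_k\sum_{i_1,\dots,i_a\le m}\sigma^k_{i_1\dots i_a}\chi_{i_1}^{\beta_1}\cdots\chi_{i_a}^{\beta_a}\in\mathcal B_T,\qquad \|f\|_2^2=\frac1{4am}.
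$$
View $(\sigma^1,\dots,\sigma^M)$ as a word of $L=Mm^a$ signs. Two words that differ in at least $L/8$ places give functions at squared distance at least $1/(8am)$.

The words made of good tensors form a fraction at least $(1-e^{-2})^M\ge e^{-0.15L}$ of all words. By Hoeffding's inequality, a Hamming ball of radius $L/8$ contains a fraction at most $e^{-9L/32}$. A greedy choice therefore gives $\log|\mathcal P|\ge L/8$. ∎

Theorem 3.2 follows by taking $m=\lfloor(129a\varepsilon^2)^{-1}\rfloor$. ∎

### B.3 Proof of Theorem 3.3

The upper bound follows from Theorem 3.1, because the term $3J^a$ does not depend on $N$. For the linear tree, the numbers $\ell(\nu)$ are $d-1,d-1,d-2,\dots,1$. Since $\kappa\ge\sqrt2$, this gives $W\le5\kappa^{d-1}$.

For the lower bound, use (1) to choose a matrix $A$ with $\|A\|\le1$ and a random vector $Z\in[-1,1]^p$ such that
$$
s:=\Big(\sum_i\|(AZ)_i\|_{L^2}\Big)^\ell\ge\frac{\kappa^\ell}2.
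$$
Let the variables be independent, each consisting of a copy of $Z$ and $N-p-1$ independent uniform signs. The features are these $N-1$ coordinates and the constant $1$.

Fix a leaf $\nu$ with $\ell(\nu)=\ell$. For $\beta\in\Sigma(\nu)$, let $Z^\beta$ be the copy of $Z$ at one leaf of $\beta$. Its entries are products of features, so they lie in $\mathcal B_\beta$. By independence, the functions of Lemma B.1 satisfy $\sum_k\|h_k\|_2=s$.

Put $t=33\varepsilon^2/s$ and $m_k=\lceil\|h_k\|_2/t\rceil$. For small $\varepsilon$, the number $t$ is below every nonzero $\|h_k\|_2$, so $t/2\le\|h_k\|_2/m_k\le t$ for these $k$. Moreover,
$$
M\ge s/t=\frac{s^2}{33\varepsilon^2},\qquad Mt^2\ge33\varepsilon^2.
$$
For large $N$ we have $q=\lfloor(N-p-1)/M\rfloor\ge\sqrt N$. Lemma B.2 then yields, after rescaling, a $33\varepsilon^2$-packing with
$$
\log|\mathcal P|\ge\frac{M\log N}{16}\ge c\,\kappa^{2\ell}\varepsilon^{-2}\log N.\tag{9}
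$$
This proves the theorem. ∎

## C Proofs of Section 4

We use two results on least squares with $|Y|\le1$. First, the empirical minimizer over a finite set $\mathcal G$ of functions bounded by one satisfies [10, Theorem 7.1]
$$
\mathbb E\|\hat f-f^\star\|_2^2\le2\min_{g\in\mathcal G}\|g-f^\star\|_2^2+C\,\frac{1+\log|\mathcal G|}n.\tag{10}
$$
Second, if the subgraphs of a class $\mathcal G$ have VC dimension at most $v\ge1$, the empirical minimizer truncated to $[-1,1]$ satisfies [10, Theorem 11.5]
$$
\mathbb E\|\hat f-f^\star\|_2^2\le2\inf_{g\in\mathcal G}\|g-f^\star\|_2^2+C\,\frac{v\log n}n.\tag{11}
$$
Minimizing only up to $1/n$ affects just the constant.

### C.1 Proof of Theorem 4.1

For the first claim we may assume $\psi(n)<1$. Apply Theorem 3.1 with $\varepsilon^2=\psi(n)$, and truncate the elements of $\mathcal F$ to $[-1,1]$. The definition of $\psi$ gives
$$
W^2\varepsilon^{-2}\log N\le n\varepsilon^2,\qquad W^{2a}\varepsilon^{-2a}\le n\varepsilon^2.\tag{12}
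$$
The claim follows from (10).

For the lower bounds, we first show that any $\delta$-packing satisfies
$$
\mathcal R_n^\star\ge c\min\Big\{\delta,\frac{\log|\mathcal P|}n\Big\}.\tag{13}
$$
Rescale it to a $\delta'$-packing, with $\delta'=\min\{\delta,\log|\mathcal P|/(10n)\}$. For $f\in\mathcal P\cup\{0\}$, let $P_f$ be the law of the sample when $Y\in\{-1,1\}$ has conditional mean $f(X)$. Bounding relative entropy by the $\chi^2$ divergence for each observation gives
$$
\mathrm{KL}(P_f,P_0)\le n\|f\|_2^2\le\tfrac1{10}\log|\mathcal P|.
$$
Under this condition, [19, Theorem 2.5] shows that any estimator errs by at least half the minimal separation, with probability at least $c$, for some $f\in\mathcal P\cup\{0\}$. This proves (13).

For the second claim, take
$$
m=\Big\lceil\min\Big\{\Big(\frac n{2^\ell\log N}\Big)^{1/2},\Big(\frac n{2^\ell}\Big)^{1/(a+1)}\Big\}\Big\rceil.
$$
Then $m\le\lceil(n/2)^{1/3}\rceil\le\sqrt N$, because $N\ge n\ge4$. The packing of Lemma B.3 has $\log|\mathcal P|\ge c_an/m$. So (13) gives $\mathcal R_n^\star\ge c_a/m$, which implies the claim.

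For the third claim, the first shows that $C(W^2\varepsilon^{-4}\log N+W^4\varepsilon^{-6})$ observations suffice. Here $W\le5\kappa^{d-1}$, and the first term dominates for large $N$. Conversely, use the packing (9) with $C\varepsilon$ in place of $\varepsilon$, for a large universal $C$. By (13), $\mathcal R_n^\star\le\varepsilon^2$ forces $n\ge c\,\kappa^{2d}\varepsilon^{-4}\log N$. ∎

### C.2 Proof of Theorem 4.2

Let $J\ge2d$. There are at most $(2d)^{2d}$ trees. For each tree there are at most $2^J$ tuples $(r_\alpha)$, and for each tuple at most $N^J$ choices of features. Once these are fixed, the value of a factored network at a given point is a polynomial of degree at most $2d$ in at most $p=2J^a$ coefficients.

By [1, Theorem 8.3], $v\ge p$ polynomials of degree at most $2d$ in $p$ variables realize at most $2(4edv/p)^p$ binary sign patterns. If the subgraphs of $\mathcal M_J$ shatter $v\ge p$ points, it follows that
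$$
2^v\le2(2d)^{2d}(2N)^J(4edv/p)^p.
$$
Their VC dimension is therefore at most $C(J\log N+J^a\log(2d))$.

Put $n'=n/(\log n\log(2d))$. We may assume $\psi(n')<1$, since the risk is always at most $4$. Take $\varepsilon^2=\psi(n')$ and $J=\lfloor26W^2\varepsilon^{-2}\rfloor$. The inequalities (12) hold with $n'$ in place of $n$. In particular, $2d\le J\le26n$.

By Theorem 3.1, the class $\mathcal M_J$ contains a function within $\varepsilon$ of $f^\star$. By (11) and (12), the corresponding candidate has risk at most $C_a\varepsilon^2$. Finally, apply (10) to the $26n$ candidates, conditionally on the first half of the sample. This at most doubles the bound and adds $C\log n/n\le C\varepsilon^2$. ∎
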